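# The Optimal Acceptance Rate of Budget Recycling Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budget Recycling Differential Privacy (BR-DP) reweights a noise distribution to raise its acceptance rate, the probability that the error is at most a given bound $\theta$. Its utility guarantee is that it does no worse than the noise it starts from. We determine how much can be gained. For a real-valued query of sensitivity $\Delta$, every $\theta$, and every privacy constraint $f$ satisfying a mild non-degeneracy condition, we find the exact maximum acceptance rate of $f$-DP mechanisms with unimodal error. This class contains BR-DP with any symmetric unimodal kernel. An explicit mechanism attains the maximum, which has a closed form for $(\epsilon,\delta)$-DP. The mechanism is optimal among *all* mechanisms, for every $f$, if and only if $2\theta/\Delta$ is an integer or the reciprocal of an integer. Only the integer case was known for general $f$. Under Gaussian DP, its acceptance rate exceeds that of the Gaussian mechanism by an unbounded factor as $\theta/\Delta\to0$, with the same composition guarantee. We also correct the privacy accounting of BR-DP and extend it to adaptive composition.

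## 1. Introduction

An analyst who receives a differentially private answer [3] often needs it to lie within a fixed distance $\theta$ of the truth. Jiang, Du, Sharma and Yan [1] call the probability of this event the *acceptance rate*. Their BR-DP framework draws noise from a kernel, such as a Gaussian, and redraws an out-of-bound sample with probability $q$. They give a formula for the privacy loss, tune the kernel scale and $q$ numerically, and show that the result is at least as good as the kernel alone. A follow-up [2] treats other acceptance regions. Neither work bounds what a better kernel or recycling rule could achieve.

Optimal noise has been studied under several privacy notions. For pure DP, staircase noise is optimal [5], [6]. For $(0,\delta)$-DP, the optimum among symmetric monotone noises is known [7]. For $(\epsilon,\delta)$-DP, truncated Laplace noise is asymptotically optimal for amplitude and power [8], and there is a closed-form solution for the error probability of counting queries [10]. Numerical methods optimize expected losses under approximate and Rényi DP [9], [15].

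The closest result is that of Awan and Ramasethu [12]. They show that the canonical noise distributions of Awan and Vadhan [11] maximize the acceptance rate of additive $f$-DP noise when $2\theta/\Delta$ is an integer, and that this can fail for other $\theta$. For $\theta<\Delta/2$, the narrow-window regime that motivates BR-DP, their upper bound does not depend on $\theta$.

This leaves two questions. What is the best acceptance rate that any kernel and recycling rate can reach? Can a mechanism of another kind do better? With $w=2\theta/\Delta$, our contributions are as follows.

1. We determine the optimal acceptance rate of unimodal mechanisms for every $\theta$ and every non-degenerate $f$ (Theorem 2). Computing it takes one monotone scalar equation followed by iteration of $f$.
2. We solve the equation for $(\epsilon,\delta)$-DP (Corollary 1). The resulting rate is within $\delta$ of the optimum over all mechanisms.
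3. We prove that our mechanism is optimal among all mechanisms for every $f$ exactly when $w$ or $1/w$ is an integer. For $w<1$ it is always within a factor $1+1/\lfloor1/w\rfloor$ of optimal (Theorem 3).
4. We give exact accounting under adaptive composition (Theorems 1 and 4). Every Gaussian or Laplace BR-DP mechanism is dominated by one of ours in both utility and composed privacy (Corollary 2).

## 2. Preliminaries

### 2.1 Privacy Definitions and Accounting

We rescale so that $\Delta=1$ and $w=2\theta$. A *mechanism* is a Markov kernel $(P_y)_{y\in\mathbb R}$, where $P_y$ is the law of the output when the true answer is $y$. Any two answers with $|y-y'|\le1$ are neighbors. We use the $f$-DP of Dong, Roth and Su [4], in the orientation of [12].

**Definition 1.** A *tradeoff function* is a continuous, convex, non-decreasing $f:[0,1]\to[0,1]$ with $f(x)\le x$. We require it to be symmetric, meaning that $z\ge f(x)$ if and only if $1-x\ge f(1-z)$. A mechanism is *$f$-DP* if $P_{y'}(S)\ge f(P_y(S))$ for all neighbors $y,y'$ and all Borel sets $S$.

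Write $E=e^\epsilon$, and let $\Phi$ be the standard normal CDF. Then $(\epsilon,\delta)$-DP and $\mu$-Gaussian DP ($\mu$-GDP) correspond to
$$f_{\epsilon,\delta}(x)=\max\{0,\ (x-\delta)/E,\ 1-\delta-E(1-x)\},\qquad f_\mu(x)=\Phi(\Phi^{-1}(x)-\mu).$$

Let $c\in[0,1/2]$ be the zero of the strictly increasing function $x-f(1-x)$. Throughout we assume
$$f(1-2c)>0.\tag{1}$$
This implies $0<c<1/2$. It holds for $f_{\epsilon,\delta}$ with $\epsilon>0$ and $\delta<1$, and for $f_\mu$ with $\mu>0$.

We use two results of [4].

* **Duality.** A mechanism is $f$-DP if and only if it is $(\epsilon,\delta_f(\epsilon))$-DP for all $\epsilon\ge0$, where $\delta_f(\epsilon)=\max_x\{x-Ef(x)\}$.
* **Composition.** Suppose that step $i$ of an adaptive composition is $f_i$-DP, where $f_i$ is the tradeoff function of a pair of laws $(U_i,V_i)$. Then the composition is $f$-DP for the tradeoff function $f$ of $(\prod_iU_i,\prod_iV_i)$. In particular, $T$ steps of $\mu$-GDP are $\sqrt T\mu$-GDP.

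### 2.2 Acceptance Rate

The acceptance rate of a mechanism is $\inf_yP_y([y-\theta,y+\theta])$.

**Definition 2.** A mechanism is *unimodal* if, for each $y$, its error has a density that does not increase away from $0$, apart from a possible atom at $0$. The error may be asymmetric and may depend on $y$.

Let $\rho^{\rm uni}(\theta)$ be the supremum of the acceptance rate over unimodal $f$-DP mechanisms. Let $\rho^{\rm all}(\theta)$ be the supremum over all $f$-DP mechanisms.

BR-DP with kernel density $\varphi$ and recycling rate $q$ adds noise with density
$$p(x)\propto\varphi(x)\,(1-q\,\mathbf 1\{|x|>\theta\}).\tag{2}$$
This is unimodal whenever $\varphi$ is symmetric and unimodal. The same holds for recycling rules in which $q$ grows with $|x|$.

## 3. The Optimal Mechanism

### 3.1 Mechanism Overview

The mechanism first computes a number $\beta=\beta(\theta)$, the mass it will leave on each side of the window $[-\theta,\theta]$.

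**(a)** If $0<\theta<1/2$, then $\beta\in(c,1/2)$ solves
$$w\,(\beta-f(1-\beta))=(1-w)\,f(1-2\beta).$$

**(b)** If $1/2\le\theta\le1$, then $\beta\in[0,c]$ solves
$$\beta=f\big(\beta+(1-2\beta)/w\big).$$

**(c)** If $1<\theta\le3/2$, put $\ell=w-2$. Then $\beta=f(a)$, where $a\in[c,1/2]$ solves
$$f(1-a)=\ell a+(1-\ell)f(a).$$

**(d)** If $\theta>3/2$, then $\beta(\theta)=f(\beta(\theta-1))$.

Each equation has a unique solution, which bisection finds (Appendix A). The computation does not involve the data.

### 3.2 Noise Distribution

Let $u\in[0,1/2]$ be the distance from $\theta$ to the nearest integer. Define knots by $t_{-1}=-u$, $t_0=u$ and $t_{n+2}=t_n+1$. Define cells by $C_n=(t_{n-1},t_n]$ for $n\ge0$ and $C_{-n}=-C_n$ for $n\ge1$. Up to endpoints, $C_n+1=C_{n+2}$ for all $n\in\mathbb Z$.

If $\theta\le3/2$, put $\theta'=\theta$. Otherwise subtract an integer from $\theta$ to get $\theta'\in(1/2,3/2]$. Write $w'=2\theta'$ and $\beta'=\beta(\theta')$. The case of $\theta'$ determines a seed $g_0$ and an offset $r$:

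| Case | $g_0$ | $r$ |
|---|---|---|
| (a) | $\beta'$ | $1-2\beta'$ |
| (b) | $1-\beta'-(1-2\beta')/w'$ | $0$ |
| (c) | $a$ | $0$ |

Now set
$$g_{-1}=1-g_0,\qquad g_1=f(1-g_0),\qquad g_{n+2}=f(r+g_n)-f(r)\quad(n\ge0),\tag{3}$$
and $m_n=g_{n-1}-g_n$. The density $p^*$ spreads mass $m_{|n|}$ uniformly on $C_n$. The mechanism $\mathcal M^*_{f,\theta}$ releases $y+N$ with $N\sim p^*$.

**Proposition 1.** *The function $p^*$ is a symmetric probability density, it is non-increasing on $[0,\infty)$, and $\int_{-\theta}^\theta p^*=1-2\beta(\theta)$.*

The proof is in Appendix A.

With $r=0$, recursion (3) is the tail recursion of Awan and Vadhan [11], here run on two interleaved grids. The new ingredients are the seeds and the offset. For a narrow window, the offset gives the acceptable outputs the part of $f$ that permits the largest likelihood ratios. In that case $p^*$ has the form (2), with $q=1-f(r)/r$ and a kernel that is flat on $[-1-\theta,1+\theta]$.

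## 4. Privacy Analysis

For symmetric unimodal noise, the largest shift is the worst one. Similar statements appear in [13], [14].

**Lemma 1.** *Let $p$ be a symmetric density that is non-increasing on $[0,\infty)$, and let $\epsilon\ge0$. Then $H(s)=\int(p(x)-Ep(x+s))_+\,dx$ is even in $s$ and non-decreasing for $s\ge0$.*

*Proof.* Evenness follows by reflection. Let $0\le s\le s'$. If $x\le-s/2$, then $|x+s|\le|x|$, so the integrand of $H(s)$ vanishes. If $x>-s/2$, then $p(x+s')\le p(x+s)$. ∎

The privacy of such noise is therefore determined by the loss $\Gamma=\log(p(N)/p(N+1))$ with $N\sim p$.

**Theorem 1.** *The mechanism $\mathcal M^*_{f,\theta}$ is $f$-DP. For each $n\ge0$ with $m_n>0$, put $L_n=\log(m_n/m_{n+2})\in[0,\infty]$. The law of $\Gamma$ puts mass $m_n$ at $L_n$ and mass $m_{n+2}$ at $-L_n$, and it puts a further mass $m_1$ at $0$.*

The proof is in Appendix B.

**Remark 1 (accounting for BR-DP).** For the density (2), with $\mathcal L=-\log(1-q)$, the exact loss is
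$$\Gamma=\log\frac{\varphi(N)}{\varphi(N+1)}+\mathcal L\,\big(\mathbf 1\{|N+1|>\theta\}-\mathbf 1\{|N|>\theta\}\big),\qquad N\sim p.$$
Theorem 1 of [1] instead treats the two terms as independent and draws $N$ from the kernel. It yields the profile $(1-W)\delta_Z(\epsilon)+W\delta_Z(\epsilon-\mathcal L)$. Here $\delta_Z$ is the profile of the kernel, and $W$ is the kernel mass of an interval of length at most $1$.

That formula can understate the leakage. For a Gaussian kernel with standard deviation $\sigma$, both $W$ and $\delta_Z(\epsilon)$ are at most $1/(\sigma\sqrt{2\pi})$. The formula is then below $1/\sigma$ for every $q$. But if $\theta<1/2$, the windows around $y$ and $y+1$ are disjoint, so the true $\delta$ tends to $1$ as $q\to1$. The same example applies to Proposition 1 of [2]. All our comparisons use the true privacy of BR-DP.

## 5. Optimal Utility

### 5.1 Unimodal Mechanisms

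Our main result is the following.

**Theorem 2.** *For every tradeoff function $f$ satisfying (1) and every $\theta>0$,*
$$\rho^{\rm uni}(\theta)=1-2\beta(\theta),$$
*and $\mathcal M^*_{f,\theta}$ attains this value.*

Attainment follows from Proposition 1 and Theorem 1. The upper bound is proved in Appendix C.

**Corollary 1.** *Let $f=f_{\epsilon,\delta}$ with $\epsilon>0$ and $\delta<1$. Write $w=\ell+2k$, with $\ell\in(0,2]$ and $k\ge0$ an integer, and put*
$$\rho_0=1-\frac{2e^{-k\epsilon}}{\ell(e^\epsilon-1)+2}.$$
*Then*
$$\rho^{\rm uni}(\theta)=\begin{cases}\delta+(1-\delta)\rho_0,&w\le1,\\[1ex]\min\Big\{1,\ \Big(1+\dfrac{2\delta}{e^\epsilon-1}\Big)\rho_0\Big\},&w\ge1.\end{cases}$$

The proof is in Appendix D.

Here $\rho_0$ is the pure-DP optimum, attained by a staircase [5]. The two branches spend $\delta$ differently. For a narrow window it raises the central step, much as in [7], [10]. For a wide window it removes tail mass, as in [8].

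### 5.2 Arbitrary Mechanisms

Let $\mathcal W=\{1,2,3,\dots\}\cup\{1/2,1/3,\dots\}$, and let $w^+$ be the least element of $\mathcal W$ that is at least $w$.

**Theorem 3.** *Let $f$ satisfy (1).*

1. *If $w\in\mathcal W$, then $\rho^{\rm all}(\theta)=1-2\beta(\theta)$.*
2. *For every $w$, $\ \rho^{\rm all}(\theta)\le(w^+/w)\,\rho^{\rm uni}(\theta)$.*
3. *If $f=f_{\epsilon,\delta}$, then $\rho^{\rm all}(\theta)-\rho^{\rm uni}(\theta)\le\min\{1,w\}\,\delta\,(1-\rho_0)$.*
4. *If $w\notin\mathcal W$, there are $\epsilon>0$ and $\delta\in(0,1)$ such that $\rho^{\rm all}(\theta)>\rho^{\rm uni}(\theta)$ for $f=f_{\epsilon,\delta}$.*

The proof is in Appendix E.

For integer $w$ and additive noise, part 1 is essentially the result of [12]. Part 4 shows that the set $\mathcal W$ in part 1 cannot be enlarged.

## 6. Composition

**Theorem 4.** *Suppose that $T$ adaptively chosen queries of sensitivity $1$ are answered with independent noises whose densities $p_1,\dots,p_T$ are symmetric and unimodal. Let $\Gamma_1,\dots,\Gamma_T$ be independent copies of the corresponding losses. For $\epsilon\ge0$, the least $\delta$ that is valid for all such query sequences is*
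$$\delta^T(\epsilon)=\mathbb E\big(1-e^{\epsilon-\Gamma_1-\dots-\Gamma_T}\big)_+.$$

*Proof.* Let $f_i$ be the tradeoff function of $(p_i,p_i(\cdot+1))$, which is symmetric by reflection. Step $i$ is $f_i$-DP by Lemma 1 and duality. The composition theorem bounds the profile by that of the product pair, which is $\delta^T$. Equality holds when every answer differs by exactly $1$. ∎

**Corollary 2.** *Let $\mathcal M$ be a BR-DP mechanism with $q<1$ and a positive, symmetric, unimodal kernel, and let $f$ be its tradeoff function. Then $\mathcal M^*_{f,\theta}$ has no larger $\delta^T(\epsilon)$ for any $T$ and $\epsilon\ge0$, and no smaller acceptance rate. For a Gaussian or Laplace kernel and non-integer $w$, its acceptance rate is strictly larger.*

*Proof.* The two shifted noise densities are positive and distinct. Hence $f>0$ on $(0,1]$ and $c<1/2$, so (1) holds. By Theorem 1 and composition, $T$ uses of $\mathcal M^*_{f,\theta}$ are at least as private as the product pair that is tight for $\mathcal M$. Theorem 2 compares the acceptance rates. Strictness is shown at the end of Appendix C. ∎

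The gain over Gaussian noise can be arbitrarily large.

**Corollary 3.** *Fix $\mu>0$ and let $f=f_\mu$. Then $T$ adaptive uses of $\mathcal M^*_{f,\theta}$ are $\sqrt T\mu$-GDP. As $w\to0$,*
$$\rho^{\rm all}(\theta)\sim\rho^{\rm uni}(\theta)\sim\big(\Phi(\mu)-\tfrac12\big)\,w\,\exp\Big(\mu\sqrt{2\log(1/w)}-\mu^2/2\Big).$$
*The $\mu$-GDP Gaussian mechanism has acceptance rate $\sim\mu w/\sqrt{2\pi}$.*

*Proof.* The first claim follows from Theorem 1 and composition. Put $\rho=1-2\beta$. Equation (a) gives $f(\rho)\le w/(1-w)$, so $\rho\to0$ and $\beta\to1/2$. It then gives
$$f(\rho)\sim w\,(1/2-f(1/2))=w\,(\Phi(\mu)-1/2).$$
Write $f(\rho)=\Phi(-z)$, so that $\rho=\Phi(\mu-z)$. Mills' ratio gives $z=\sqrt{2\log(1/w)}+o(1)$ and $\rho/f(\rho)\sim e^{\mu z-\mu^2/2}$. Since $w^+/w\to1$, Theorem 3(2) gives the claim for $\rho^{\rm all}$. The Gaussian rate is $2\Phi(\mu w/2)-1$. ∎

## 7. Numerical Comparison

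Table 1 evaluates the formulas under $1$-GDP. The staircase uses $e^\epsilon=(1-c)/c$, the largest pure budget that implies $1$-GDP. By Theorem 3(1), the bold entries are optimal among all mechanisms.

**Table 1.** Acceptance rates under $1$-GDP.

| $2\theta/\Delta$ | Gaussian | Construction of [11] | Best staircase [5] | This paper | Upper bound of [12] |
|---|---|---|---|---|---|
| $1/2$ | 0.20 | 0.19 | 0.24 | **0.31** | 0.38 |
| $1/10$ | 0.040 | 0.038 | 0.058 | **0.16** | 0.38 |
| $1/100$ | 0.0040 | 0.0038 | 0.0062 | **0.041** | 0.38 |

For wide windows there is little to gain. At $w=3/2$ our rate is about $0.556$, against $0.547$ for Gaussian noise. At integer $w$, no mechanism beats Gaussian noise under GDP.

## 8. Limitations and Future Work

For $w\notin\mathcal W$ we bound $\rho^{\rm all}$ but do not determine it in general. By Theorem 3(4), doing so requires noise that is not unimodal. Our upper bounds assume that every real answer and every shift up to $\Delta$ can occur, so queries with a restricted range may admit better mechanisms. Vector-valued queries are not covered. Finally, we optimize the acceptance rate alone, which may enlarge the errors that fall outside the window.

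## 9. Conclusion

For every non-degenerate $f$-DP constraint and every error bound, we found the best acceptance rate available to unimodal mechanisms, including BR-DP with any symmetric unimodal kernel. An explicit piecewise-constant noise attains it and admits exact accounting under adaptive composition. We also identified exactly the error bounds at which this noise is optimal among all mechanisms for every constraint.

## Appendix A. Proof of Proposition 1

**Slopes of $f$.** The points $(x,f(x))$ and $(1-f(x),1-x)$ both lie in the convex region on or above the graph of $f$. Their midpoint is $(1-z,z)$ with $z=(1-x+f(x))/2$. Thus $z\ge f(1-z)$, so $z\ge c$. This says that $x-f(x)\le1-2c$, with equality at $x=1-c$. Since $x-f(x)$ is concave, it is non-decreasing on $[0,1-c]$. Hence the slopes of $f$ on $[0,1-c]$ lie in $[0,1]$. Convexity also gives $f(x)\le xc/(1-c)$ there.

**The equations.** In their respective cases, the functions
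$$D_a(z)=w(z-f(1-z))-(1-w)f(1-2z),$$
$$D_b(z)=z-f\big(z+(1-2z)/w\big),$$
$$D_c(z)=\ell z+(1-\ell)f(z)-f(1-z)$$
are continuous and strictly increasing on $[0,1/2]$. For $D_b$ this uses $w\le2$. By (1), $D_a(c)<0<D_a(1/2)$. Since $w\ge1$ in case (b), $D_b(0)\le0\le D_b(c)$. Since $f(x)\le x$, $D_c(c)\le0\le D_c(1/2)$. So each equation has a unique root, in the stated range.

**The first two cells.** We have $|C_0|=2u$ and $|C_1|=1-2u$. Define heights $h_0,h_1$ as follows.

| Case | $2u$ | $h_0$ | $h_1$ |
|---|---|---|---|
| (a) | $w$ | $r/w$ | $f(r)/w$ |
| (b) | $2-w'$ | $(1-2\beta')/w'$ | $(1-2\beta')/w'$ |
| (c) | $\ell$ | $(1-2a)/\ell$ | $a-f(a)$ |

Substituting the defining equations gives $m_0=|C_0|h_0$ and $m_1=|C_1|h_1$. In case (b), note that $g_1=\beta'$. Both masses are non-negative, so $1/2\ge g_0\ge f(1-g_0)$. Therefore $g_0\in[c,1/2]$.

**Total mass.** On $[0,g_0]$, the function $F(x)=f(r+x)-f(r)$ is convex and non-decreasing, with $F(0)=0$. Since $r+g_0\le1-g_0$, we have $g_2\le g_1\le g_0$. By induction, $(g_n)$ is non-negative and non-increasing.

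Moreover $F(g_0)<g_0$. In case (a) this holds because $g_0>c$ gives $g_2\le g_1<g_0$. In the other cases it holds because $F(g_0)\le g_0c/(1-c)$. By convexity, $g_n\to0$ geometrically. The masses therefore sum to $m_0+2g_0=1$.

**Intervals representing the cells.** Put $K_n=[r+g_n,\ r+g_{n-1}]$ for $n\ge1$. Put $K_0=[0,r]$ in case (a), and $K_0=[g_0,1-g_0]$ otherwise. These intervals lie in $[0,1-c]$ and have disjoint interiors. By (3),
$$|K_n|=m_n,\qquad\int_{K_n}f'=m_{n+2}\qquad(n\ge0).\tag{4}$$

Let $\sigma_n\in[0,1]$ be the chord slope of $f$ on $K_n$. If $K_n$ is a point, use the left derivative there, taken to be $0$ at the origin. Then $m_{n+2}=\sigma_nm_n$. Defining $h_{n+2}=\sigma_nh_n$, we get $m_n=|C_n|h_n$ for all $n\ge0$. In particular, empty cells carry no mass.

Convexity gives $\sigma_n\ge\sigma_{n+1}$ whenever $K_{n+1}$ lies to the left of $K_n$. This is so for all $n\ge1$, and also for $n=0$ in cases (b) and (c).

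**Monotonicity.** In case (b), $h_0=h_1\ge\sigma_0h_0=h_2$. In case (a), $m_2=f(r)$. In case (c), $m_2=f(1-a)-f(a)=\ell(a-f(a))$. In both of these cases $h_1=h_2=\sigma_0h_0\le h_0$, and so also $h_3=\sigma_1h_1\le h_2$.

The inequalities $h_n\ge h_{n+1}$ and $\sigma_n\ge\sigma_{n+1}$ together imply $h_{n+2}\ge h_{n+3}$. Induction now shows that $(h_n)$ is non-increasing in every case.

**Acceptance rate.** The mass to the right of $t_n$ is $g_n$. In cases (a), (b) and (c), the radius $\theta'$ equals $t_0$, $t_1$ and $t_2$ respectively, and the corresponding $g_n$ equals $\beta'$. When $r=0$, moving a knot to the right by $1$ applies $f$ to its tail mass. This matches (d). ∎

## Appendix B. Proof of Theorem 1

Translation by $1$ maps $C_n$ to $C_{n+2}$. For $n\ge0$, the loss is therefore $L_n$ on $C_n$ and $-L_n$ on $C_{-n-2}$. It is $0$ on $C_{-1}$. These cells have masses $m_n$, $m_{n+2}$ and $m_1$, which gives the stated law.

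Fix $\epsilon\ge0$. Only the cells with $n\ge0$ can have positive loss. By Lemma 1 and (4), for $|s|\le1$,
$$H(s)\le H(1)=\sum_{n\ge0}(m_n-Em_{n+2})_+=\sum_{n\ge0}\Big(\int_{K_n}(1-Ef')\Big)_+\le\int_0^1(1-Ef')_+.$$
Since $1-Ef'$ is non-increasing, the last integral equals $\max_x\{x-Ef(x)\}=\delta_f(\epsilon)$. By duality, the mechanism is $f$-DP. ∎

## Appendix C. Proof of Theorem 2

We first reduce to additive noise by averaging over the true answer, an idea also used in [5]. We work on $\overline{\mathbb R}=[-\infty,\infty]$, where translations fix $\pm\infty$. For a measure $\nu$, let $\nu^\circ$ denote $\nu$ with its atoms in $\mathbb R$ deleted.

**Lemma 2.** *Given an $f$-DP mechanism with acceptance rate $\rho$, there is a symmetric probability measure $\nu$ on $\overline{\mathbb R}$ such that $\nu([-\theta,\theta])\ge\rho$ and*
$$\nu^\circ(A+s)\ge f(\nu(A))\quad\text{for all intervals }A\text{ and all }|s|\le1.\tag{5}$$
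*If the mechanism is unimodal, then $G(x)=\nu((x,\infty])$ is convex on $[0,\infty)$.*

*Proof.* Let $Q_y(A)=P_y(y+A)$. Privacy gives $Q_{y-s}(A+s)\ge f(Q_y(A))$. Let $\nu_L$ be the symmetrization of $\frac1{2L}\int_{-L}^LQ_y\,dy$. By Jensen's inequality, $\nu_L(A+s)\ge f(\nu_L(A))-1/L$ for every Borel set $A$.

Apply this to the level sets of a continuous $\psi:\overline{\mathbb R}\to[0,1]$ and integrate over the level. A second use of Jensen's inequality gives
$$\int\psi(x-s)\,d\nu_L(x)\ge f\Big(\int\psi\,d\nu_L\Big)-1/L.$$

By compactness, $\nu_L$ converges weakly along a sequence $L\to\infty$ to a symmetric probability measure $\nu$. The inequality passes to the limit. Approximating indicators by continuous functions in $L^1(\nu+\nu(\cdot+s))$ gives $\nu(A+s)\ge f(\nu(A))$ for all Borel sets $A$. The window is closed, so it has $\nu$-mass at least $\rho$.

In the unimodal case, the tail functions of $\nu_L$ are convex on $(0,\infty)$. They converge to the right-continuous function $G$ at its continuity points, so $G$ is convex on $[0,\infty)$.

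Finally, let $D$ be the countable set of atoms of $\nu$ in $\mathbb R$. If $s\notin D-D$, then $\nu(D-s)=0$, and so
$$\nu^\circ(A+s)=\nu\big((A\setminus(D-s))+s\big)\ge f(\nu(A)).$$
For an interval $A$ the left side is continuous in $s$. Hence (5) holds for all $|s|\le1$. ∎

Symmetry gives $G(0)\le1/2$ and $\rho\le1-2G(\theta)$. Taking $A=[x,\infty]$ in (5) gives
$$G(x+1)\ge f(1-G(-x))\ge f(G(x))\qquad(x\in\mathbb R).\tag{6}$$
Assume now that $G$ is convex on $[0,\infty)$, and put $z=G(\theta)\le1/2$. We must show that $z\ge\beta(\theta)$.

**Case (a).** By (6), $G(1-\theta)\ge f(1-z)$. By (5) applied to the window, $G(1-\theta)-G(1+\theta)\ge f(1-2z)$. Convexity at the points $\theta<1-\theta<1+\theta$ gives
$$\frac{z-f(1-z)}{1-w}\ge\frac{G(\theta)-G(1-\theta)}{1-w}\ge\frac{G(1-\theta)-G(1+\theta)}{w}\ge\frac{f(1-2z)}{w}.$$
Thus $D_a(z)\ge0$, so $z\ge\beta$.

**Case (b).** Here $u=1-\theta\in[0,\theta]$. Convexity gives $G(u)\le(1-u/\theta)/2+(u/\theta)z$. This rearranges to $1-G(u)\ge z+(1-2z)/w$. By (6), $z\ge f(1-G(u))$. Thus $D_b(z)\ge0$, so $z\ge\beta$.

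**Case (c).** Here $\theta=1+u$ and $\ell=2u$. Put $v=G(u)$. By (6) and convexity,
$$z\ge f(v),\qquad f(1-v)\le G(1-u)\le\ell v+(1-\ell)z.$$
Suppose that $z<f(a)$. Then $v<a$, and
$$f(1-a)\le f(1-v)<\ell a+(1-\ell)f(a).$$
This contradicts the definition of $a$. So $z\ge f(a)=\beta$.

**Case (d).** By (6) and induction, $G(\theta)\ge f(G(\theta-1))\ge f(\beta(\theta-1))=\beta(\theta)$. ∎

**Strictness in Corollary 2.** Take $\nu$ to be the BR-DP noise itself. Then $G$ is strictly convex on $[0,\infty)$ and $f$ is strictly increasing. For non-integer $w$, each convexity step above involves three distinct points, so it is strict. This gives $D_a(z)>0$ in case (a) and $D_b(z)>0$ in case (b). In case (c), even $z\le f(a)$ gives $v\le a$ and the same contradiction. Case (d) preserves strict inequality. ∎

## Appendix D. Proof of Corollary 1

Here $c=(1-\delta)/(1+E)$, and $f(x)=(x-\delta)_+/E$ on $[0,1-c]$. By Appendix A, this interval contains every argument of $f$ at the solutions of (a)–(d). Put
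$$\kappa=\frac{\delta}{E-1},\qquad B=\frac{1-\ell\delta}{\ell(E-1)+2},\qquad\beta_0=\frac{1-\rho_0}2=\frac{E^{-k}}{\ell(E-1)+2}.$$

In case (a), $\beta>c$ forces $f(1-2\beta)>0$. The equation is therefore linear, and its solution is $\beta=(1-\delta)\beta_0$. This gives the first branch for $w<1$. The two branches agree at $w=1$.

In case (b), we have $\ell=w$. If $\beta>0$, the linear equation gives $\beta=B$. If $\beta=0$, then $1/w\le\delta$, so $B\le0$. Hence $\beta=B_+$.

In case (c), if $a>\delta$, the linear equation gives $a=B$. If $a\le\delta$, then $\ell a=f(1-a)\ge(1-a-\delta)/E$. This gives $\delta(\ell E+2)\ge1$, which is equivalent to $B\le\delta$. Either way, $\beta=(B-\delta)_+/E$.

Thus for $w\ge1$, the value $\beta$ is obtained from $B_+$ by applying $x\mapsto(x-\delta)_+/E$ exactly $k$ times. This map sends $(x-\kappa)_+$ to $(x/E-\kappa)_+$. Also $B+\kappa=(1+2\kappa)/(\ell(E-1)+2)$. Therefore
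$$\beta=\big((1+2\kappa)\beta_0-\kappa\big)_+,\tag{7}$$
which is the second branch. ∎

## Appendix E. Proof of Theorem 3

In parts 1 and 3, take $\nu$ and $G$ from Lemma 2. Inequalities (5) and (6) hold without unimodality.

**Part 1.** Let $w=1/n$ with $n\ge2$, and put $z=G(\theta)$. The translates of the window by $w,2w,\dots,(n-1)w$ tile $[\theta,1-\theta]$. By (5), each has $\nu^\circ$-mass at least $f(1-2z)$. Adding the bound (6) on $G(1-\theta)$ gives
$$z\ge(n-1)f(1-2z)+f(1-z).$$
This is $D_a(z)\ge0$, so $z\ge\beta$.

For integer $w$, (6) gives $G(1/2)\ge c=\beta(1/2)$ and $G(1)\ge f(1/2)=\beta(1)$. Since $\beta(3/2)=f(c)$, iterating (6) covers all larger integers.

**Part 2.** Put $\theta^+=w^+/2$. By part 1, $\rho^{\rm all}(\theta)\le\rho^{\rm uni}(\theta^+)$. The optimal noise for $\theta^+$ is symmetric and unimodal, so it puts mass at least $(w/w^+)\rho^{\rm uni}(\theta^+)$ on $[-\theta,\theta]$. That mass is at most $\rho^{\rm uni}(\theta)$.

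**Part 3.** Let $A$ and $J$ be bounded intervals with $|A|+|J|=1$ and $J-A\subseteq[0,1]$. By Fubini's theorem, (5) and Jensen's inequality,
$$|A|\,\nu^\circ(J)=\int_0^1\nu^\circ\big((A+s)\cap J\big)\,ds\ge\int_0^1f\big(\nu(A\cap(J-s))\big)\,ds\ge f\big(|J|\,\nu(A)\big).\tag{8}$$
We use $f(x)\ge(x-\delta)/E$ throughout. We claim that $z=G(\ell/2)$ satisfies
$$(\ell(E-1)+2)\,z\ge1-(1+\ell)\delta.\tag{9}$$

Suppose first that $\ell\le1$. Take $A=[-\ell/2,\ell/2]$ and $J=(\ell/2,1-\ell/2]$. Then $z=\nu(J)+G(1-\ell/2)$. By (8) and (6),
$$\ell Ez\ge\big[(1-\ell)(1-2z)-\delta\big]+\ell\,(1-z-\delta).$$
This is (9).

Suppose next that $1<\ell\le2$. Put $u=1-\ell/2$, $A=(u,\ell/2]$, $J=(\ell/2,1+u]$ and $m=\nu(A)$. Then $G(u)=m+z$ and $z=\nu(J)+G(1+u)$. By (8) and (6),
$$(\ell-1)Ez\ge\big[(2-\ell)m-\delta\big]+(\ell-1)(m+z-\delta).$$
That is, $(\ell-1)(E-1)z\ge m-\ell\delta$. Also, (6) at $x=-u$ gives $(E+1)z\ge1-m-\delta$. Adding these two inequalities proves (9).

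For $w<1$, (9) says that $G(\theta)\ge\beta-w\delta\beta_0$. For $w\ge1$, it says that
$$G(\ell/2)+\kappa\ge\frac{1+2\kappa-\delta}{\ell(E-1)+2}.$$
By (6), $G(x+1)+\kappa\ge(G(x)+\kappa)/E$. Applying this $k$ times gives $G(\theta)\ge(1+2\kappa)\beta_0-\kappa-\delta\beta_0$. Together with $G\ge0$ and (7), this gives $G(\theta)\ge\beta-\delta\beta_0$. Part 3 follows because $2\beta_0=1-\rho_0$.

**Part 4, for $w>1$.** Write $w=n+v$, with $n\ge1$ an integer and $0<v<1$. Put
$$S=\bigcup_{j=0}^n[j,j+v],\qquad\psi=\mathbf 1_{[0,w]}+\frac{\mathbf 1_S}{n+1}.$$
The quantity $V_s(g)=\frac12\|g-g(\cdot+s)\|_1$ is even in $s$ and subadditive in both $g$ and $s$. For $0\le s\le1$, we have $V_s(\mathbf 1_{[0,w]})=s$ and
$$V_s(\mathbf 1_S)\le V_1(\mathbf 1_S)+V_{1-s}(\mathbf 1_S)\le v+(n+1)(1-s).$$
Hence $V_s(\psi)\le V:=1+v/(n+1)$. Since $w<n+1$, we also have $\int\psi=w+v>wV$.

For small $\delta>0$, we can therefore choose $\lambda$ with $\lambda V<\delta$ and $w\delta<\lambda(w+v)<1$. Center $\lambda\psi$ on the window, and spread the remaining mass uniformly over a sufficiently long interval. This noise is $(0,\delta)$-DP, hence $(\epsilon,\delta)$-DP for every $\epsilon>0$. Its acceptance rate exceeds $w\delta$. By Corollary 1, $\rho^{\rm uni}\to w\delta$ as $\epsilon\to0$. So the inequality is strict for small $\epsilon>0$.

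**Part 4, for $w<1$.** Put $n=\lfloor1/w\rfloor$, so that $nw<1<(n+1)w$. Choose $\epsilon$ so large that $(n+1)w(E-1)>E$. Start from the $\epsilon$-DP staircase density, which equals $h=\rho_0/w$ on the window and $hE^{-j}$ on $\theta+j-1<|x|\le\theta+j$.

For small $\tau>0$, choose $n+1$ intervals of length $\tau$ in $(\theta,\theta+1)$, separated by gaps longer than $w$. On these intervals and their mirror images, lower the density from $h/E$ to $h/E^2$. Call the result $\psi$.

For $|s|\le1$, the inequality $\psi(x)>E\psi(x+s)$ requires that $x$ lie in the window and $x+s$ lie in a lowered interval. Each shifted window meets at most one lowered interval. Hence
$$\int(\psi(x)-E\psi(x+s))_+\,dx\le\eta:=\tau h(1-1/E).$$

The total mass of $\psi$ is $Z=1-2(n+1)\eta/E$. So $\psi/Z$ is $(\epsilon,\delta)$-DP with $\delta=\eta/Z$, which lies in $(0,1)$ for small $\tau$. Its acceptance rate is
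$$\frac{\rho_0}{Z}=\rho_0+\frac{2(n+1)\delta\rho_0}{E}>\rho_0+\frac{2\delta\rho_0}{w(E-1)}=\rho_0+\delta(1-\rho_0)=\rho^{\rm uni}(\theta).\qquad∎$$
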